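# Sharp limits on the growth of convex and concave state relaxations along periodic solutions of ODEs

Claude

*Autonomous unpublished manuscript*

### SUMMARY

Convex and concave relaxations of the solutions of parametric ordinary differential equations (ODEs) are commonly computed from an auxiliary system that encloses the vector field over the box between the two relaxations. Along a periodic solution, a small gap lying within the state bounds is then amplified in each period, by a factor that depends on how the model is written. This work determines how far that factor can be reduced by smooth, time-invariant reformulations near the orbit. For C-systems built from generalized McCormick relaxations, it is at least $\kappa=8.816\ldots$ for every periodic orbit of every autonomous system. If the Floquet multipliers lie in the closed unit disc, $\kappa$ is the exact infimum over reformulations with redundant states. For the tighter methods based on differential inequalities, the exact minimum over changes of variables is found for every planar periodic orbit. For the harmonic oscillator it is $55+12\sqrt{21}\approx110$, compared with Moore's factor $e^{2\pi}\approx535$. With redundant states, the infimum for these methods falls to the largest modulus of a Floquet multiplier, and in the plane one extra state suffices.

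**KEY WORDS:** Global dynamic optimization; Convex relaxations; Wrapping effect; Periodic orbits

## 1. INTRODUCTION

This article determines how much accuracy state relaxations must lose in one revolution of an oscillating system, when the system may be rewritten to make the loss small.

The question arises from the method of Scott, Chachuat and Barton [1]. They obtain relaxations for global dynamic optimization by integrating an auxiliary system, called a C-system, which is generated from the model equations by generalized McCormick relaxations [2]. Their example is a van der Pol circuit, followed for less than one period. Since the construction treats the states one at a time, different descriptions of the same oscillator give different relaxations. It is natural to ask whether some description gives relaxations that do not deteriorate from one period to the next.

Later methods are tighter. Scott and Barton [3] enclose each right-hand side over a face of the box between the relaxations, as Harrison [4] did for interval bounds. Song and Khan [5] optimize relaxations of the right-hand side over these faces. The gap of the method in [1] cannot decrease with time, whereas that of the later methods can [3, 6]. Upper estimates of both gaps are derived in [6].

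All of these methods suffer from the wrapping effect, for which Moore [7] found the factor $e^{2\pi}$ per revolution of the harmonic oscillator. Wrapping can be reduced by time-varying coordinates [7, 8] or by richer enclosures [9]. Among time-invariant remedies, Abate and Coogan [10] use linear changes of variables, and Shen and Scott [11] add redundant states and exploit the resulting invariants. These works construct improvements. The limit of what nonlinear reformulations can achieve does not appear to have been studied.

Here, two amplification factors are attached to a periodic orbit of a smooth autonomous system: $\rho_C$ for the method of [1], and $\rho_M$ for the methods of [3, 4, 5]. They govern the growth of small gaps that remain within the state bounds. The following results are proven, where reformulations are smooth, time-invariant and defined near the orbit.

1. In every dimension, $\rho_C\ge\kappa=8.816\ldots$. If all Floquet multipliers have modulus at most one, $\kappa$ is the infimum of $\rho_C$ over reformulations with redundant states (Theorems 4.1 and 5.2).
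2. In the plane, the minimum of $\rho_M$ over changes of variables is an explicit function of the nontrivial multiplier. The only exception occurs when the monodromy matrix is the identity, and then the minimum is $55+12\sqrt{21}$ (Theorems 4.3 and 5.1).
3. In every dimension, $\rho_M$ exceeds one by an amount controlled by the contraction of volume (Theorem 4.2). Nevertheless, redundant states bring $\rho_M$ arbitrarily close to the true Floquet factor (Theorem 5.2).

Thus, for a stable oscillation, reformulation can nearly remove the amplification from the later methods, but never from the method of [1]. The lower bounds do not cover time-varying coordinates, Taylor models, or methods that use invariants to shrink the box before enclosing the vector field.

Two results from dynamical systems are related to ours. Yorke [12] proved that the product of a period and a Euclidean Lipschitz constant is at least $2\pi$, and the bound in general norms is $6$ [13]; see [14] for recent work. Theorem 4.1 is similar in spirit. However, $\rho_C$ does not depend on a norm or on the speed along the orbit, and it is not bounded below by a Lipschitz constant. Second, cooperative systems have no attracting periodic orbits [15]. Theorem 4.2 is a quantitative form of this fact that applies to every system.

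Section 2 fixes notation, and §3 relates the two factors to state relaxations. The lower bounds are proven in §4, and the matching reformulations are constructed in §5. Section 6 treats two examples, including the circuit from [1].

## 2. PRELIMINARIES

Vectors are written in bold, $\mathbf e_i$ is a unit coordinate vector, and $\mathbf 1$ is the vector of ones. Inequalities and absolute values of vectors and matrices are taken entrywise. The spectral radius is denoted by $\operatorname{spr}$, and $\oint$ is the integral over one period. For a square matrix $A$, let $M(A)$ have the diagonal entries of $A$ and the off-diagonal entries of $|A|$.

**Definition 2.1.** Let $A(t)$ be continuous and $\tau$-periodic. Let $\Phi(t,s)$, $\Psi_C(t,s)$ and $\Psi_M(t,s)$ be the transition matrices of $A$, $|A|$ and $M(A)$, respectively. Without arguments, these symbols denote the monodromy matrices, taken at $(\tau,0)$. The *amplification factors* of $A$ are
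$$\rho_C=\operatorname{spr}\Psi_C,\qquad \rho_M=\operatorname{spr}\Psi_M .$$

These factors are unchanged by a shift or reparametrization of time, and they depend continuously on $A$. For small $h>0$ we have $|I+hA|=I+hM(A)$. Passing to the limit in Euler products, and using Liouville's formula, gives
$$|\Phi(t,s)|\le\Psi_M(t,s)\le\Psi_C(t,s),\qquad \det\Psi_M(t,s)=\det\Phi(t,s),\qquad t\ge s. \tag{1}$$
The matrix $\Psi_M(t,s)$ has a positive diagonal, and $\operatorname{spr}\Phi\le\rho_M\le\rho_C$.

## 3. PROBLEM STATEMENT

Consider the parametric ODEs $\dot{\mathbf x}=\mathbf f(\mathbf p,\mathbf x)$, $\mathbf x(0,\mathbf p)=\mathbf x_0(\mathbf p)$, with $n$ states. State relaxations on an interval $P$ are functions $\mathbf c\le\mathbf x\le\mathbf C$ that are, respectively, convex and concave in $\mathbf p\in P$ for each $t$.

**Assumption 3.1.** The functions $\mathbf f$ and $\mathbf x_0$ are smooth ($C^\infty$). For some $\hat{\mathbf p}$, the solution $\hat{\mathbf x}=\mathbf x(\cdot,\hat{\mathbf p})$ is nonconstant and periodic, with least period $\tau$ and orbit $\Gamma$.

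The argument $\hat{\mathbf p}$ is omitted from now on. Set $A(t)=D\mathbf f(\hat{\mathbf x}(t))$. The amplification factors of $\Gamma$ are those of $A$, and its Floquet multipliers are the eigenvalues of $\Phi$. The velocity $\mathbf v(t)=\mathbf f(\hat{\mathbf x}(t))$ never vanishes and satisfies
$$\dot{\mathbf v}=A\mathbf v,\qquad \oint\mathbf v\,dt=\mathbf 0. \tag{2}$$

**Definition 3.1.** Let $\mathbf c,\mathbf C$ be state relaxations on $P\ni\hat{\mathbf p}$, evaluated at $\hat{\mathbf p}$ and absolutely continuous in $t$. Let $Z(t)=[\mathbf c(t),\mathbf C(t)]$. The relaxations are of *type C* if, for every $i$ and almost every $t$,
$$\dot c_i\le\min_{Z(t)}f_i,\qquad \dot C_i\ge\max_{Z(t)}f_i. \tag{3}$$
They are of *type M* if (3) holds with the minimum taken over the face $z_i=c_i$ and the maximum over the face $z_i=C_i$.

*Remark 3.1.* The C-system constructed in [1, §5.2] is of type C as long as $Z(t)$ lies within the state bounds. Indeed, McCormick's rules map enclosures of the arguments of $\mathbf f$ to enclosures of its value. The relaxations in [3, 5] are of type M as long as $Z(t)$ lies in the interior of the state bounds, and the bounds of [4] are of type M. The containment holds on small cubes centred at $\hat{\mathbf p}$ if the gap is of second order in the width [6] and no row of $\partial\mathbf x/\partial\mathbf p$ vanishes on the time interval considered.

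**Proposition 3.1.** *Fix $k\in\mathbb N$. Consider a sequence of relaxations of type C (resp. M) on $[0,k\tau]$ whose gaps $\mathbf g^\ell=\mathbf C^\ell-\mathbf c^\ell$ tend to zero uniformly. With $(\Psi,\rho)=(\Psi_C,\rho_C)$ (resp. $(\Psi_M,\rho_M)$),*
$$\|\mathbf g^\ell(k\tau)\|_1\ge(1-o(1))\,\|\Psi^k\mathbf g^\ell(0)\|_1\ge(1-o(1))\,\rho^k\min_i g_i^\ell(0). \tag{4}$$
*If the defining inequalities are equalities up to errors of size $\varepsilon_\ell$, then*
$$\mathbf g^\ell(k\tau)=\Psi^k\mathbf g^\ell(0)+O(\|\mathbf g^\ell(0)\|_1^2+\varepsilon_\ell). \tag{5}$$

*Proof.* Let $B=|A|$ (resp. $M(A)$). Expanding $\mathbf f$ about $\hat{\mathbf x}(t)\in Z(t)$ gives $\dot{\mathbf g}\ge B\mathbf g-K\|\mathbf g\|_1^2\mathbf 1$ for a constant $K$. The vector $\boldsymbol\eta(t)=\Psi(k\tau,t)^{\mathrm T}\mathbf 1$ is positive on $[0,k\tau]$. Hence, for another constant $K'$,
$$\tfrac{d}{dt}(\boldsymbol\eta^{\mathrm T}\mathbf g)\ge-K'\|\mathbf g\|_1\,\boldsymbol\eta^{\mathrm T}\mathbf g .$$
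Integration gives the first inequality in (4). The second follows from $\mathbf 1^{\mathrm T}\Psi^k\mathbf 1\ge\rho^k$. Under the last hypothesis, $\dot{\mathbf g}=B\mathbf g+O(\|\mathbf g\|_1^2+\varepsilon_\ell)$, and Gronwall's inequality gives (5). $\square$

Optimizing second-order relaxations of $\mathbf f$ over the box or its faces, as in [5], makes $\varepsilon_\ell$ quadratic in the widths of $P$ and of the state bounds. The factors therefore measure the unavoidable amplification of a gap that is already present. Further gap, created by relaxing $\mathbf f$, adds to it. All statements of optimality below refer to these factors.

**Definition 3.2.** A *reformulation with $N$ states* consists of a smooth embedding $\mathbf h$ of a neighbourhood of $\Gamma$ into $\mathbb R^N$ and a smooth vector field $\tilde{\mathbf f}$ near $\mathbf h(\Gamma)$ such that $\tilde{\mathbf f}\circ\mathbf h=(D\mathbf h)\mathbf f$ near $\Gamma$. Its amplification factors are those of the periodic orbit $\mathbf h(\Gamma)$ of $\tilde{\mathbf f}$. If $N=n$, it is called a *change of variables*.

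For $N>n$, the field $\tilde{\mathbf f}$ is arbitrary away from the image of $\mathbf h$. The objective is to minimize $\rho_C$ and $\rho_M$ over reformulations.

## 4. THEORETICAL DEVELOPMENT

The bounds in this section hold for every periodic orbit, and hence also after any reformulation. The first two use the following construction.

**Lemma 4.1.** *Let $\delta>0$, and let $B$ be obtained from $|A|$ or $M(A)$ by adding $\delta$ to every off-diagonal entry. Let $\rho$ be the spectral radius of its monodromy matrix. Then $\dot{\mathbf g}=B\mathbf g$ has a positive solution with $\mathbf g(t+\tau)=\rho\,\mathbf g(t)$. The function*
$$r(t)=\Big(\max_j |v_j(t)|/g_j(t)\Big)^{-1}$$
*is continuous and nondecreasing, and $r(t+\tau)=\rho\,r(t)$.*

*Proof.* The monodromy matrix is positive, so Perron's theorem provides $\mathbf g$. For $t\ge s$, (1) and (2) give
$$r(s)|\mathbf v(t)|\le\Psi_M(t,s)\,r(s)|\mathbf v(s)|\le\Psi_M(t,s)\mathbf g(s)\le\mathbf g(t).$$
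Thus $r(s)\le r(t)$. The other claims are immediate. $\square$

An index attaining the maximum is said to *lead* at time $t$.

### 4.1. A universal bound for C-systems

Define $\gamma$ and $\kappa>1$ by
$$\gamma=\min_{u>1}\frac{1+u}{\log u}=3.5911\ldots,\qquad \frac{\kappa-1}{\log\kappa}=\gamma .$$
The minimum is attained at $u=\gamma$, so $\gamma\log\gamma=1+\gamma$. The function $(\rho-1)/\log\rho$ is increasing, and $\kappa=8.816\ldots$.

**Theorem 4.1.** *Under Assumption 3.1, $\rho_C\ge\kappa$.*

*Proof.* Apply Lemma 4.1 to $|A|$. Since $\dot{\mathbf g}>\mathbf 0$, we have $\rho>1$. It suffices to prove $\rho\ge\kappa$ and let $\delta\to0$. By (2),
$$\dot{\mathbf g}\ge|A|\mathbf g\ge r|A||\mathbf v|\ge r|\dot{\mathbf v}|. \tag{6}$$

Fix $t$, and let $i$ lead at $t$. Changing the sign of the $i$th coordinate if necessary, assume $v_i(t)>0$. Set $\phi(s)=v_i(t)-v_i(s)$ on $[t,t+\tau]$. This function vanishes at both ends, and its integral is $\tau v_i(t)>0$. Integrating (6) gives
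$$\int_t^{t+\tau}r|\dot\phi|\,ds\le(\rho-1)g_i(t)=\frac{(\rho-1)\,r(t)}{\tau}\int_t^{t+\tau}\phi\,ds. \tag{7}$$

Let $m=\max\phi$. For $0<y<m$, let $s(y)$ be the last time at which $\phi=y$. This level is also attained earlier, at a time when $r\ge r(t)$. By the coarea formula,
$$\int_t^{t+\tau}r|\dot\phi|\,ds\ge\int_0^m\big(r(t)+r(s(y))\big)\,dy .$$
Moreover, $\{\phi>y\}\subset[t,s(y)]$, so
$$\int_t^{t+\tau}\phi\,ds\le\int_0^m(s(y)-t)\,dy .$$
Comparing the integrands in (7), there exists $s>t$ such that
$$(\rho-1)\frac{s-t}{\tau}\ge1+\frac{r(s)}{r(t)}\ge\gamma\log\frac{r(s)}{r(t)}. \tag{8}$$

In particular, $s-t\ge2\tau/(\rho-1)$. Repeating the argument from $s$ produces times $t_k\to\infty$, and summing (8) gives
$$(\rho-1)(t_k-t_0)/\tau\ge\gamma\log\big(r(t_k)/r(t_0)\big).$$
The function $\log r(t)-(t/\tau)\log\rho$ is periodic. Dividing by $t_k/\tau$ and taking the limit therefore yields $\rho-1\ge\gamma\log\rho$. Hence $\rho\ge\kappa$. $\square$

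### 4.2. Differential inequalities and contraction of volume

For type M, a negative diagonal entry can damp the gap. The next result shows that a factor close to one requires strong contraction of volume when $n$ is fixed.

**Theorem 4.2.** *Under Assumption 3.1,*
$$\rho_M^{\,n-1}\big(\sqrt{\rho_M}-1\big)^2\ge4\det\Phi .$$
*In particular, $\rho_M>1$.*

*Proof.* Apply Lemma 4.1 to $M(A)$. Again it suffices to treat $\rho$, which is at least one. Set
$$y_i=\frac{v_i}{g_i},\qquad q_i=\frac{\dot g_i}{g_i}-a_{ii}=\sum_{j\ne i}b_{ij}\frac{g_j}{g_i}\ge0 .$$
Liouville's formula gives
$$\prod_i\exp\Big(-\oint q_i\,dt\Big)=\rho^{-n}\det\Phi. \tag{9}$$
Also, $|\dot y_i+q_iy_i|=|\sum_{j\ne i}a_{ij}v_j|/g_i\le q_i/r$. For $s<t$ and $E=\exp(-\int_s^tq_i)$, it follows that
$$|y_i(t)-Ey_i(s)|\le(1-E)/r(s). \tag{10}$$

By (2), each $v_i$ vanishes at some time $t_i$. Choose an index $\sigma(i)$ leading at $t_i$. Then $\sigma(i)\ne i$, so the map $\sigma$ has a cycle of length at least two.

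Let $j=\sigma(i)$ belong to this cycle, and let $t_i'$ be the translate of $t_i$ by a multiple of $\tau$ that lies in $(t_j,t_j+\tau)$. Set $u_j=r(t_j)/r(t_i')\in[1/\rho,1]$. Apply (10) to the index $j$. On $[t_j,t_i']$ it gives $E\le1-u_j$, and on $[t_i',t_j+\tau]$ it gives $E\le1/2$. Hence
$$\exp\Big(-\oint q_j\,dt\Big)\le\frac{1-u_j}{2}.$$

Put $u=\rho^{-1/2}$. If the cycle is $\{i,j\}$, then $u_iu_j=u^2$, so (9) is at most $(1-u)^2/4$. If the cycle is longer, (9) is at most $(1-u^2)^3/8$. This is also at most $(1-u)^2/4$, because $(1-u)(1+u)^3\le27/16$. The claim follows. $\square$

### 4.3. Planar systems

For $d>0$, let $\omega(d)$ be the positive root of $\omega^2=(1+d)\omega+d$. Define
$$W(\mu)=\omega(\mu^{1/4})^4 .$$
Then $W(1)=17+12\sqrt2\approx33.97$, and $W(\mu)=1+8\mu^{1/4}+O(\mu^{1/2})$ as $\mu\to0$.

**Theorem 4.3.** *Let Assumption 3.1 hold with $n=2$, and let $\mu=\det\Phi$. Then $\rho_M\ge W(\mu)$. If $\Phi=I$, then $\rho_M\ge55+12\sqrt{21}$.*

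*Proof.* The orbit is a simple closed curve, so $\mathbf v$ makes exactly one turn per period, by Hopf's theorem on turning tangents. Reflecting a coordinate leaves $M(A)$ unchanged, so assume that the turn is counterclockwise. By (1),
$$\operatorname{tr}\Psi_M=\rho_M+\mu/\rho_M,\qquad\rho_M\ge\sqrt\mu. \tag{11}$$

*The general bound.* Choose $t_0<\dots<t_4=t_0+\tau$ at which $\mathbf v$ points along $\mathbf e_1,\mathbf e_2,-\mathbf e_1,-\mathbf e_2,\mathbf e_1$. Let $N_k$ have first column $|\mathbf v(t_k)|$, and let its second column be the unit coordinate vector on the other axis. Both $N_k$ and $N_k^{-1}$ are nonnegative, $N_4=N_0$, and the signs of $\det N_k$ alternate.

The matrix $N_k^{-1}\Phi(t_k,t_{k-1})N_{k-1}$ has first column $\pm\mathbf e_1$ and a negative determinant $-d_k$, where $d_1d_2d_3d_4=\mu$. By (1), the nonnegative matrix
$$S_k=N_k^{-1}\Psi_M(t_k,t_{k-1})N_{k-1}$$
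also has determinant $-d_k$, and its diagonal entries are at least $1$ and $d_k$. The product of its off-diagonal entries is therefore at least $2d_k$. Thus, for some $b_k>0$,
$$S_k\ge S(b_k,d_k),\qquad S(b,d)=\begin{pmatrix}1&b\\2d/b&d\end{pmatrix}.$$

We now use the log-convexity idea of Kingman [16]. The trace of $S(b_4,d_4)\cdots S(b_1,d_1)$ is a sum of monomials with positive coefficients, and it is invariant under cyclic shifts of $k$. Apply the arithmetic–geometric mean inequality to the four shifts of each monomial. This gives
$$\operatorname{tr}\Psi_M\ge\operatorname{tr}S(b,d)^4,\qquad b=(b_1b_2b_3b_4)^{1/4},\quad d=\mu^{1/4}.$$
The eigenvalues of $S(b,d)$ are $\omega(d)$ and $-d/\omega(d)$. The right-hand side is therefore $W(\mu)+\mu/W(\mu)$, and (11) gives $\rho_M\ge W(\mu)$.

*The case $\Phi=I$.* By (11), it suffices to show that $\operatorname{tr}\Psi_M\ge110$. The argument uses the discriminant from the theory of Hill's equation [17], and the required properties are proven here.

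Since $\oint\operatorname{tr}A\,dt=0$, subtracting $\frac12(\operatorname{tr}A)I$ from $A$ changes neither the monodromy matrices nor the directions of solutions. Assume therefore that $a_{11}=-a_{22}=a$. For $\delta>0$ and $z\in\mathbb C$, set
$$\alpha=\max(-a_{12},0)+\delta,\qquad\beta=\max(a_{21},0)+\delta,\qquad A_z=\begin{pmatrix}a&-z\alpha\\z\beta&-a\end{pmatrix}.$$
Let $\Phi_z$ be the monodromy matrix of $A_z$, which has determinant one. Its trace is an even entire function of exponential type. Hence $\operatorname{tr}\Phi_z-2=F(z^2)$, where $F$ is entire of order at most $1/2$.

Conjugation by $\operatorname{diag}(1,\mathrm i)$ turns $A_{\mathrm i}$ into $\left(\begin{smallmatrix}a&\alpha\\\beta&-a\end{smallmatrix}\right)$. The monodromy matrix of the latter is nonnegative with determinant one, so its trace is at least two. Since $\alpha\le|a_{12}|+\delta$ and $\beta\le|a_{21}|+\delta$,
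$$0\le F(-1)\le\operatorname{tr}\Psi_M-2+o(1),\qquad\delta\to0. \tag{12}$$

All zeros of $F$ are real and nonnegative. Indeed, if $F(z^2)=0$, then $\dot{\boldsymbol\xi}=A_z\boldsymbol\xi$ has a nonzero periodic solution, and
$$0=\oint\tfrac{d}{dt}\operatorname{Im}(\bar\xi_1\xi_2)\,dt=(\operatorname{Im}z)\oint\big(\beta|\xi_1|^2+\alpha|\xi_2|^2\big)\,dt .$$

For real $z$, the polar angle of a real solution obeys
$$\dot\theta=z(\beta\cos^2\theta+\alpha\sin^2\theta)-2a\sin\theta\cos\theta .$$
Let $R_z(\theta_0)$ be its increase over one period, starting from $\theta_0$. This is continuous and strictly increasing in $z$. It is $\pi$-periodic in $\theta_0$, and $\theta_0+R_z(\theta_0)$ is strictly increasing. Thus $\max R_z-\min R_z<\pi$.

We have $R_0(0)=0$. Because $\Phi=I$, every solution of the original linear system turns by $2\pi$, as $\mathbf v$ does. Comparison of the angle equations then gives $R_1\ge2\pi$. Consequently, there exist $0\le z_0<z_*<z_1\le z_2\le1$ with
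$$\min R_{z_0}=0,\qquad\min R_{z_*}=\pi,\qquad\max R_{z_1}=2\pi,\qquad\min R_{z_2}=2\pi .$$

At an extremum where $R_z=k\pi$, the initial direction is an eigenvector of $\Phi_z$, with an eigenvalue $(-1)^ks$, $s>0$. There $1=1+R_z'=s^{-2}$, so $\operatorname{tr}\Phi_z=2(-1)^k$. Writing $\lambda_j=z_j^2$, we obtain
$$F(\lambda_0)=F(\lambda_1)=F(\lambda_2)=0,\qquad F(\lambda_*)=-4 .$$
If $z_1=z_2$, then $R_{z_1}\equiv2\pi$ and $\Phi_{z_1}=I$. At that point the derivative of $\operatorname{tr}\Phi_z$ equals that of $\det\Phi_z$, which is zero. So $\lambda_1$ is then a multiple zero.

Hadamard's factorization theorem gives
$$\left|\frac{F(-1)}{F(\lambda_*)}\right|=\prod_{\lambda}\frac{1+\lambda}{|\lambda-\lambda_*|},$$
where the product runs over the zeros of $F$ with multiplicity. Every factor is at least one, since $0<\lambda_*<1$. The factor for $\lambda_0$ is at least $1/\lambda_*$. Those for $\lambda_1$ and $\lambda_2$ are at least $2/(1-\lambda_*)$. Therefore
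$$F(-1)\ge\frac{16}{\lambda_*(1-\lambda_*)^2}\ge108 .$$
Letting $\delta\to0$ in (12) completes the proof. $\square$

## 5. CONSTRUCTING OPTIMAL REFORMULATIONS

The constructions first prescribe the Jacobian along the orbit, and then realize it by a reformulation.

**Definition 5.1.** A periodic vector function is *closable* if it is a smooth positive multiple of the velocity of an embedded closed curve, traversed once per period. A *model* of $\Gamma$ is a smooth periodic $N\times N$ matrix function $\tilde A$, with monodromy matrix $\tilde\Phi$, together with an injective matrix $L_0$ such that:

1. $\tilde\Phi L_0=L_0\Phi$;
2. the solution of $\dot{\mathbf w}=\tilde A\mathbf w$, $\mathbf w(0)=L_0\mathbf v(0)$, is closable.

By Lemma A.1 in Appendix A, every model yields a reformulation with $N$ states and the same amplification factors. By Lemma A.2, a nonvanishing planar function is closable if its angle is nondecreasing and makes one turn per period.

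Given matrices $G_1,\dots,G_m$, *applying them in succession* means taking $\tilde A=\sum_k\chi_k(t)G_k$. Here the $\chi_k\ge0$ are smooth bumps with unit integrals and consecutive disjoint supports in one period. The monodromy matrix is $e^{G_m}\cdots e^{G_1}$. The matrices $\Psi_C$ and $\Psi_M$ are the corresponding products for $|G_k|$ and $M(G_k)$.

### 5.1. Changes of variables in the plane

**Theorem 5.1.** *Let Assumption 3.1 hold with $n=2$, and let $\mu=\det\Phi$. The minimum of $\rho_M$ over changes of variables is $W(\mu)$ if $\Phi\ne I$, and $55+12\sqrt{21}$ if $\Phi=I$. If $\mu=1$, the minimum of $\rho_C$ has the same value.*

*Proof.* A change of variables replaces $\Phi$ by a similar matrix, so Theorem 4.3 gives the lower bounds.

Suppose that $\Phi\ne I$, and put $d=\mu^{1/4}$. Choose $b>0$ so that
$$G=\begin{pmatrix}\log d&-b\\0&0\end{pmatrix}\quad\text{satisfies}\quad E:=e^G=\begin{pmatrix}d&-(1+d)\\0&1\end{pmatrix}.$$
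Then $e^{M(G)}=|E|$. Let $Q$ be the counterclockwise rotation by $\pi/2$, and apply $Q^kGQ^{-k}$, $k=0,1,2,3$, in succession.

The solution starting from $(1,1)$ moves monotonically to $(-1,1)$ and continues once around the square with vertices $(\pm1,\pm1)$. It is therefore closable. The monodromy matrices are
$$\tilde\Phi=(Q^{-1}E)^4=\begin{pmatrix}0&1\\-d&1+d\end{pmatrix}^4,\qquad\Psi_M=\begin{pmatrix}0&1\\d&1+d\end{pmatrix}^4. \tag{13}$$
The first has eigenvalues $1$ and $\mu$ and is not the identity, so it is similar to $\Phi$. The similarity $L_0$ can be scaled so that $L_0\mathbf v(0)=(1,1)$. The second has spectral radius $W(\mu)$.

If $\Phi=I$, apply the pair
$$G_1=\begin{pmatrix}0&-\sqrt3\\0&0\end{pmatrix},\qquad G_2=\begin{pmatrix}0&0\\\sqrt3&0\end{pmatrix}$$
three times in succession. The matrix $e^{G_2}e^{G_1}$ has trace $-1$ and determinant $1$, so its cube is $I$. The solution from $(1,0)$ runs once around the rectangle $[-2,1]\times[-\sqrt3,\sqrt3]$. Any invertible $L_0$ with $L_0\mathbf v(0)=(1,0)$ thus gives a model. The matrix $e^{|G_2|}e^{|G_1|}$ has trace $5$ and determinant $1$, so its cube has trace $110$. Hence $\rho_M=55+12\sqrt{21}$.

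When $\mu=1$, both models have zero diagonal, and so $\rho_C=\rho_M$. $\square$

### 5.2. Redundant states

In a basis beginning with $\mathbf v(0)$, write
$$\Phi=\begin{pmatrix}1&\boldsymbol\beta^{\mathrm T}\\0&\Phi'\end{pmatrix}.$$
The next lemma allows the two diagonal blocks to be treated separately.

**Lemma 5.1.** *Let $A_1$ and $A_2$ be smooth matrix functions with a common period. Suppose that $\dot{\mathbf w}=A_1\mathbf w$ has a closable periodic solution. Suppose also that the monodromy matrix of $A_2$ satisfies $\Phi_2L_2=L_2\Phi'$ for an injective $L_2$. Then $\Gamma$ has a model whose size is the sum of the sizes of $A_1$ and $A_2$. Each of its factors is the larger of the corresponding factors of $A_1$ and $A_2$.*

*Proof.* Let $L_2^+$ be a left inverse of $L_2$, and let $\chi$ be a bump of unit integral inside one period. On that period, set
$$\tilde A=\begin{pmatrix}A_1&\chi\,\mathbf w\boldsymbol\beta^{\mathrm T}L_2^+\Phi_2(t,0)^{-1}\\0&A_2\end{pmatrix},\qquad L_0(s,\boldsymbol\xi)=(s\,\mathbf w(0),L_2\boldsymbol\xi).$$
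After one period, $L_0(s,\boldsymbol\xi)$ is carried to $L_0(s+\boldsymbol\beta^{\mathrm T}\boldsymbol\xi,\Phi'\boldsymbol\xi)$. The solution $(\mathbf w,\mathbf 0)$ is closable. The claim about the factors follows from the block triangular form. $\square$

**Lemma 5.2.** *For every $\rho>\kappa$, there is a smooth periodic matrix function with a closable periodic solution and $\rho_C\le\rho$.*

*Proof.* Take the period $\Lambda=\log\rho$, and let $a=\log\gamma<\Lambda$. Let $V$ be the periodic square wave equal to $a-\Lambda$ on $[0,a)$ and to $a$ on $[a,\Lambda)$. Its mean is zero and its jumps have size $\Lambda$. Define $H(t)=\int_{-\infty}^te^s\,|dV(s)|$. Since $\rho>\kappa$,
$$H(0^-)=\frac{\Lambda(1+\gamma)}{\rho-1}=\frac{\gamma\Lambda}{\rho-1}\,a<a=V(0^-).$$
After mollifying $V$ slightly, the inequality $H(t)<e^tV(t)$ holds on some open interval $J$. It also holds on $J+\Lambda\mathbb Z$, because $H(t+\Lambda)=\rho H(t)$.

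Choose $N$ so that the sets $J_j=J+j\Lambda/N+\Lambda\mathbb Z$, $1\le j\le N$, cover $\mathbb R$. Let $(\chi_j)$ be a smooth periodic partition of unity subordinate to them. Set $w_j(t)=V(t-j\Lambda/N)$ for $j\le N$, and let $(w_{N+1},w_{N+2})$ be the velocity of a circle traversed once per period. The primitive of $\mathbf w$ is then an embedded closed curve.

Define
$$g_i(t)=\int_{-\infty}^te^s|\dot w_i(s)|\,ds>0,\qquad\tilde a_{ij}=\dot w_i\,\chi_j/w_j\quad(j\le N),$$
and let the last two columns of $\tilde A$ be zero. On $J_j$ we have $0<g_j<e^tw_j$, so $\tilde A$ is smooth. Moreover, $\tilde A\mathbf w=\dot{\mathbf w}$ and
$$(|\tilde A|\mathbf g)_i=|\dot w_i|\sum_{j\le N}\chi_j\,g_j/w_j\le e^t|\dot w_i|=\dot g_i .$$
Therefore $\Psi_C\mathbf g(0)\le\mathbf g(\Lambda)=\rho\,\mathbf g(0)$, and $\rho_C\le\rho$. $\square$

**Theorem 5.2.** *Let Assumption 3.1 hold.*

1. *If $\operatorname{spr}\Phi=1$, the infimum of $\rho_C$ over all reformulations is $\kappa$.*
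2. *The infimum of $\rho_M$ over all reformulations is $\operatorname{spr}\Phi$. If all Floquet multipliers are real and positive, as they are when $n=2$, reformulations with $n+1$ states suffice.*

*Proof.* The lower bound in Part 1 is Theorem 4.1. That in Part 2 follows from (1), since the multipliers of $\Gamma$ are among those of any reformulation. For the upper bounds we use Lemma 5.1. Below, an update $\mathbf y_a\leftarrow\mathbf y_a+T\mathbf y_b$, with $a\ne b$, denotes the map $e^G=I+G$, where $G$ has the single nonzero block $T$. For such a map, $e^{|G|}=e^{M(G)}=I+|G|$.

*Part 1.* Take $A_1$ from Lemma 5.2. Using a real Jordan form with small nilpotent part, choose the basis so that $\|\Phi'\|_\infty\le2$. Let $A_2$ act on blocks $\mathbf y_1,\dots,\mathbf y_K\in\mathbb R^{n-1}$ by the successive updates
$$\mathbf y_k\leftarrow\mathbf y_k+(\Phi'-I)\mathbf y_{k+1}\quad(k=1,\dots,K-1),\qquad\mathbf y_K\leftarrow\mathbf y_K+(I-\Phi'^{-1})\mathbf y_1 .$$
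These carry $(\boldsymbol\xi,\dots,\boldsymbol\xi)$ to $(\Phi'\boldsymbol\xi,\dots,\Phi'\boldsymbol\xi)$, as required.

Apply $\Psi_C$ to the vector with blocks $2^k\mathbf 1$. For $k<K$, the entries of block $k$ become at most $2^k+3\cdot2^{k+1}=7\cdot2^k$. Those of the last block become at most $2^K+14\|I-\Phi'^{-1}\|_\infty$, which is below $7\cdot2^K$ for large $K$. Thus $A_2$ has $\rho_C\le7<\kappa$.

*Part 2.* Take for $A_1$ the planar system leading to (13), with $d$ small. Its factor $\rho_M=\omega(d)^4$ tends to one as $d\to0$.

If the multipliers are positive, choose the basis so that $\Phi'=e^G$ with $G$ upper triangular. Applying $G$ gives a block $A_2$ with $n-1$ states and $\rho_M=\operatorname{spr}\Phi'$.

In general, use blocks $\mathbf y_0,\dots,\mathbf y_m$ and let $L_2\boldsymbol\xi=(\boldsymbol\xi,\Phi'\boldsymbol\xi,\dots,\Phi'^m\boldsymbol\xi)$. The successive assignments
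$$\mathbf y_0\leftarrow\mathbf y_1,\quad\dots,\quad\mathbf y_{m-1}\leftarrow\mathbf y_m,\quad\mathbf y_m\leftarrow\Phi'^m\mathbf y_0$$
carry $L_2\boldsymbol\xi$ to $L_2\Phi'\boldsymbol\xi$. Just before each assignment $\mathbf y_a\leftarrow T\mathbf y_b$, these particular vectors satisfy $\mathbf y_a=E\mathbf y_b$, where $E$ is a power of $\Phi'$. The assignment therefore has the same effect on them as
$$\mathbf y_a\leftarrow\delta\mathbf y_a+(T-\delta E)\mathbf y_b,\qquad\delta>0 .$$
This map is a positive diagonal scaling followed by an update, so it is a product of two exponentials. Its contribution to $\Psi_M$ is $\mathbf y_a\leftarrow\delta\mathbf y_a+|T-\delta E|\mathbf y_b$.

As $\delta\to0$, the matrix $\Psi_M$ tends to the map
$$(\mathbf y_0,\dots,\mathbf y_m)\mapsto(\mathbf y_1,\dots,\mathbf y_m,|\Phi'^m|\mathbf y_1).$$
Its spectral radius is at most $\|\Phi'^m\|_\infty^{1/m}$, which tends to $\operatorname{spr}\Phi'$ as $m\to\infty$. Since $\operatorname{spr}\Phi=\max(1,\operatorname{spr}\Phi')$, the proof is complete. $\square$

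## 6. SAMPLE PROBLEMS

**Example 6.1.** For the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1$, we have $\Phi=I$. Theorems 5.1 and 5.2 give the values in Table I. By Theorem 4.2, the value $1$ is not attained.

Table I. Amplification per revolution of the harmonic oscillator.

| Formulation | $\rho_C$ | $\rho_M$ |
|---|---|---|
| Given coordinates | $e^{2\pi}\approx535.5$ | $e^{2\pi}\approx535.5$ |
| Best change of variables | $55+12\sqrt{21}\approx109.99$ | $55+12\sqrt{21}\approx109.99$ |
| Infimum with redundant states | $\kappa\approx8.82$ | $1$ (three states suffice) |

The optimum is discontinuous in $\Phi$. A planar orbit with $\Phi\ne I$ and $\mu$ close to one has a minimal factor $\rho_M$ close to $33.97$.

**Example 6.2.** The circuit in [1] is
$$\dot x_1=p_1x_2,\qquad\dot x_2=-p_2\big(x_1-x_2+\tfrac13x_2^3\big).$$
For positive parameters it has a stable limit cycle. Consider a solution on this cycle, with nontrivial multiplier $\mu$, and put $T=\sqrt{p_1p_2}\,\tau$.

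The off-diagonal entries of $|A|$ are $p_1$ and $p_2$, so $\rho_C\ge e^T$ in the given coordinates. Let $\mathbf g$ be the positive Floquet solution for $M(A)$, and set $s=g_2/g_1$. Then $\log\rho_M=\oint p_1s\,dt$ and $\log(\rho_M/\mu)=\oint(p_2/s)\,dt$. By the Cauchy–Schwarz inequality,
$$\log\rho_M\cdot\log(\rho_M/\mu)\ge T^2 .$$

For illustration, take $p_1=p_2$ and use the familiar approximate values $T\approx6.66$ and $\mu\approx8.6\times10^{-4}$ for the van der Pol equation. In the given coordinates, $\rho_C$ is then at least about $780$, and $\rho_M$ is at least about $55$. The best change of variables gives $\rho_M=W(\mu)\approx2.88$, and a third state brings $\rho_M$ arbitrarily close to one. No reformulation brings $\rho_C$ below $\kappa$.

## 7. CONCLUSION

Along any periodic orbit of a smooth autonomous system, the C-systems constructed in [1] have an amplification factor of at least $8.816\ldots$ per period. For orbits without unstable multipliers, this is exactly the limit of time-invariant reformulation. For methods based on differential inequalities, the optimal change of variables has been found for every planar orbit, and redundant states remove the excess amplification up to an arbitrarily small amount.

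The optimal reformulations are local and are built from the orbit itself. They show what is possible, but an automatic procedure for finding factorable ones remains to be developed. Two exact values have not been determined: the infimum of $\rho_M$ over changes of variables when $n\ge3$, and that of $\rho_C$ in the plane when $\mu\ne1$.

## A. SUPPORTING MATERIAL

**Lemma A.1.** *Every model of $\Gamma$ yields a reformulation with the same number of states and the same amplification factors.*

*Proof.* Reparametrize the time of the model, and scale the closed curve, so that the period is $\tau$ and $\mathbf w=\dot{\mathbf X}$ for an embedded closed curve $\mathbf X$. This leaves $\tilde\Phi$ and both factors unchanged. The matrix $L(t)=\tilde\Phi(t,0)L_0\Phi(t,0)^{-1}$ is periodic and injective, and
$$L\mathbf v=\dot{\mathbf X},\qquad\dot L=\tilde AL-LA .$$

Let $\theta$ be a smooth map from a tubular neighbourhood of $\Gamma$ to $\mathbb R/\tau\mathbb Z$ with $\theta(\hat{\mathbf x}(t))=t$. Define
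$$\mathbf h(\mathbf x)=\mathbf X(\theta)+L(\theta)\big(\mathbf x-\hat{\mathbf x}(\theta)\big),\qquad\theta=\theta(\mathbf x).$$
On the orbit, $D\mathbf h=\dot{\mathbf X}\,D\theta+L(I-\mathbf v\,D\theta)=L$. Thus $\mathbf h$ is an immersion along the compact set $\Gamma$ and is injective on it. It therefore embeds a neighbourhood of $\Gamma$.

Let $\boldsymbol\pi$ be a smooth left inverse of $\mathbf h$, defined near $\mathbf h(\Gamma)$, and set
$$\tilde{\mathbf f}(\mathbf y)=D\mathbf h(\mathbf x)\mathbf f(\mathbf x)+\tilde A(\theta(\mathbf x))\big(\mathbf y-\mathbf h(\mathbf x)\big),\qquad\mathbf x=\boldsymbol\pi(\mathbf y). \tag{14}$$
Then $\tilde{\mathbf f}\circ\mathbf h=(D\mathbf h)\mathbf f$. Differentiating this identity at $\hat{\mathbf x}(t)$ gives $(D\tilde{\mathbf f})L=\dot L+LA=\tilde AL$. On the kernel of $D\boldsymbol\pi$, which is complementary to the range of $L$, (14) gives $D\tilde{\mathbf f}=\tilde A$ directly. Hence $D\tilde{\mathbf f}(\mathbf X(t))=\tilde A(t)$. $\square$

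Replacing $\mathbf f(\mathbf x)$ by $\mathbf f(\mathbf p,\mathbf x)$ in (14) reformulates the whole parametric family near $\Gamma$.

**Lemma A.2.** *Let $\mathbf w:\mathbb R\to\mathbb R^2\setminus\{\mathbf 0\}$ be smooth and periodic. If its polar angle is nondecreasing and increases by $2\pi$ per period, then $\mathbf w$ is closable.*

*Proof.* The integrals $\oint m\mathbf w\,dt$, with $m$ smooth, positive and periodic, form a convex cone. Its closure contains every direction, so the cone is $\mathbb R^2$. Choose $m$ for which the integral is zero. A primitive of $m\mathbf w$ is then a regular closed curve.

A self-intersection would split this curve into two loops. The velocity along a loop has zero integral, so its angle must increase by more than $\pi$ along each of them. This contradicts the total increase of $2\pi$. $\square$
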